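# Learning a Default Concept for Every Blocking Pattern in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The best way to classify a partially described object depends on which of its $n$ attributes are visible. A learner therefore faces $2^n$ prediction problems, and will usually be tested on one for which it has no training data. We show that, when attributes are blocked independently, these problems can be solved together in polynomial time. Using only incomplete examples, our learner competes with a separately chosen bounded-norm kernel predictor for every pattern of visible attributes. The result covers every translation-invariant kernel whose frequencies can be sampled, and more generally every bias built from products of single-attribute functions. Nothing is assumed about the domain distribution, and the polynomial does not depend on the blocking rates. The same techniques give an efficient learner that, on every Boolean domain distribution, matches the accuracy of maximum likelihood applied to complete examples. Finally, under a standard hardness assumption, the main result fails when attributes are blocked in correlated groups.

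## 1 Introduction

A classifier is often asked to judge a record in which many fields are empty. The significance of one field can change completely according to which others are present. Ideally, then, we would fit a separate model for each *pattern* of observed attributes.

With complete training examples this is easy: wait for the test description, delete the same attributes from the training set, and run any standard learner. With incomplete training examples the recipe fails. If each attribute is observed with probability $1/2$, a training example contains all the attributes of the test description with probability only $(3/4)^n$.

Schuurmans and Greiner [SG94] formalized this task as learning *default concepts* under a *blocking process*. They argued that a learner should combine the evidence from all patterns, and proposed maximum likelihood for the purpose. They left open how to do this efficiently under useful forms of bias. They also lacked an optimality theorem for incomplete examples to accompany their theorem for complete ones.

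We obtain both kinds of guarantee, by a method other than maximum likelihood. Section 2 defines the biases we consider, and Section 3 gives the learning model. Section 4 shows how to estimate the mean of any bounded product of single-attribute functions on patterns that have never been observed (Theorem 2). This yields our main result, **a distribution-free, polynomial-time learner that competes with the best bounded-norm kernel predictor chosen separately for each pattern** (Theorem 3). Section 4 then proves the optimality result (Theorem 4) and shows that independence of the blocking cannot be dropped (Theorem 5).

Before proceeding, we relate these results to three lines of work.

The first is pattern-by-pattern prediction. The distribution-free bounds of [LPJSV20, ABDS22] allow arbitrary blocking, but concern linear predictors and require exponentially many examples when all patterns are equally likely. Better bounds have been obtained by assuming Gaussian classes [RABS24], low-rank data [HLM15], or patterns that fall into a few groups [MWS25]. Moment corrections handle linear and low-degree polynomial models [LW12, KWM27], at a cost exponential in the degree. We know of no earlier distribution-free polynomial-time guarantee for pattern-specific kernel predictors, even for the Gaussian kernel.

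The second trains on blocked data but asks about *complete* objects. In lossy population recovery [DRWY12, MS13], estimating object probabilities to within $\epsilon$ takes $(1/\epsilon)^{\Theta(1/q)}$ examples, where $q$ is the observation rate [DOS17, PSW17]. Learning a halfspace for complete test objects can take superpolynomially many examples in the inverse margin [KWM27]. Our test objects are blocked too, and our exponent does not depend on $q$.

The third supplies tools. Our attribute-by-attribute projection follows the implicit moment methods of [LL22, DK24] and similar procedures for tensor trains and quantum states [Ose11, C+10, B+25]. The moment methods, and their recent development in [TH26], treat mixtures with a bounded number of components, whereas we make no such assumption. We also borrow observable operators from [HKZ12], analytic continuation from [MS13, DOS17, PSW17], and random features from [RR07]. The new steps are to extrapolate an entire operator model from low observation rates to higher ones, and to use that model as a learned kernel *between patterns*.

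## 2 Patternwise Default Concepts

An *object* is a vector $x=(x_1,\dots,x_n)$ of Boolean, categorical or real attributes. It has a label $y\in[-1,1]$, with $y=\pm1$ for classification. A *pattern* is a set $S\subseteq[n]$ of observed attributes. The *description* $x^S$ agrees with $x$ on $S$ and has the value $*$ elsewhere. A *default concept* assigns a class to every description. Ours will be signs of real-valued predictors built from the following functions.

**Definition 1 (Product features)** *A product feature is a function $g(x^S)=\prod_{i=1}^n g_i(x^S_i)$, where each $g_i$ maps the values of attribute $i$, and the value $*$, into the closed complex unit disc. For a distribution $\nu$ on product features and $B\ge1$, let*
$$\mathcal F(\nu,B)=\Big\{\operatorname{Re}\int\alpha(g)\,g\,d\nu(g)\ :\ \int|\alpha|^2d\nu\le B^2\Big\}.$$

Product features are closed under multiplication and conjugation. The classes $\mathcal F(\nu,B)$ include many familiar biases.

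- *Kernel machines.* By Bochner's theorem, a continuous real translation-invariant kernel with $\kappa(0)=1$ has the form $\kappa(x-x')=\mathbb E_\omega e^{\mathbf i\langle\omega,x-x'\rangle}$. Take $g(x^S)=\exp(\mathbf i\sum_{j\in S}\omega_jx_j)$. On pattern $S$, the class $\mathcal F(\nu,B)$ is the radius-$B$ ball in the reproducing kernel Hilbert space of $\kappa$ restricted to the observed coordinates. Gaussian, Laplace and Matérn kernels of any bandwidth are examples.
- *Networks with a given hidden layer.* Let the attributes be Boolean, and let the weights $w_j$ be integers with $\sum_j|w_j|\le W$. By the discrete Fourier transform, any $[-1,1]$-valued function of $\sum_{j\in S}w_jx_j$ is a combination of $2W+1$ product features, with a coefficient vector of norm at most 1. This includes threshold units.
- *Weighted rules.* Conjunctions, decision-tree leaves and parities of any length are product features.

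A *patternwise* predictor chooses a member of $\mathcal F(\nu,B)$ for each $S$, with no relation required among the choices. Even the constant feature alone gives a class of default concepts with VC dimension $2^n$. The sufficient condition of [SG94, Lemma 5] for learning from incomplete examples therefore does not apply.

## 3 Model: Random Blocked Examples

Labelled objects $(X,Y)$ come from an arbitrary *domain distribution* $P$. A pattern $S$ is drawn independently of $(X,Y)$, and the resulting example is $(X^S,Y)$. Unless stated otherwise, training and test examples are generated in the same way. For a fixed pattern, write $L_S(f)=\mathbb E(Y-f(X^S))^2$.

**Definition 2 (Patternwise learning)** *A learner patternwise-learns $\mathcal F$ if, for every $P$ and all $\epsilon,\delta\in(0,1/2]$, with probability at least $1-\delta$ it returns a predictor $\hat f$ satisfying*
$$\mathbb E_S\,L_S(\hat f)\ \le\ \mathbb E_S\inf_{f\in\mathcal F}L_S(f)+\epsilon .$$

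Notice that the infimum is inside the expectation. All our time bounds cover both training and evaluation of the output. We count real arithmetic operations, random draws and evaluations of the $g_i$ at unit cost, and symmetric eigendecomposition at polynomial cost.

### 3.1 Independent blocking

Under independent blocking, $\beta_I$, each $i$ belongs to $S$ independently with probability $q_i$. The rates $q_i\in[0,1]$ are arbitrary, and we take them to be known.[^1] In this model one example can be split into several, much as in data thinning [NDGW24].

**Lemma 1** *Let $p_i\le q_i/3$ for all $i$. From one example we can generate three descriptions of its object, called views, each independently blocked at rates $p$. The three patterns and the labelled object are mutually independent.*

*Proof.* Three independent coins of bias $p_i$ show at least one head with probability $p_i'=1-(1-p_i)^3\le q_i$. If attribute $i$ is observed, then with probability $p_i'/q_i$ draw the three coins conditioned on at least one head. In every other case set them all to tails. The coins now have their unconditioned law. Reveal attribute $i$ in the views whose coins show heads. ∎

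### 3.2 Correlated blocking

Under correlated blocking, $S$ has an arbitrary, efficiently samplable distribution, known to the learner. It remains independent of $(X,Y)$, so the absence of an attribute still says nothing about the object.

## 4 Learning Accurate Patternwise Concepts

The central task is to estimate the *pattern means* of a product feature,
$$m_g(S)=\mathbb E[\,Y g(X^S)\,],$$
in mean square over $S$.

The obvious techniques are inefficient. Using only examples whose pattern equals or contains $S$ (the THV and LEM strategies of [SG94]) usually leaves no data. Inverse-probability weighting can have exponential variance. Treating the pairs $(S,Yg(X^S))$ as a generic regression problem includes learning parity with noise: take $X$ to be a fixed sign vector, $Y$ a biased sign, and $g$ the product of the observed values. We must instead exploit the sub-descriptions contained in each example.

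Every estimation step below uses fresh examples. We repeatedly use Chebyshev's inequality in the following form. An average of $N$ independent unbiased estimates, each with mean squared Euclidean or Frobenius norm at most $V$, is within $\tau$ of its mean except with probability $V/(N\tau^2)$.

### 4.1 Learning under Independent Blocking

#### 4.1.1 Estimating Symmetric Moments

Suppose first that the attributes are complex numbers $Z_i$ of modulus one. For $k\in\{-1,0,1\}^n$ put
$$M(k)=\mathbb E\Big[Y\prod_i Z_i^{k_i}\Big].$$
The following theorem estimates these moments even when they involve more attributes than a training example typically shows.

**Theorem 1** *Let $C\ge1$ and $0\le r_i\le\min\{1/2,\,Cq_i\}$. Let $K\in\{-1,0,1\}^n$ have independent entries with $\Pr[K_i=1]=\Pr[K_i=-1]=r_i/2$. Using $(n/\epsilon)^{O(C)}\mathrm{poly}(1/\delta)$ examples and time, we can find, with probability at least $1-\delta$, a function $\hat M$ with*
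$$\mathbb E_K|\hat M(K)-M(K)|^2\le\epsilon^2 .$$

The proof has three steps. We first find polynomially many estimable functions of the object that account for the moments at low rates. We then show that the same functions account for the moments at rates $r$. Finally, we express each moment as a product of small matrices acting on these functions.

**Notation.** Discard attributes with $r_i=0$. Put $h=1/(3C)$ and $\psi_i=(\operatorname{Re}Z_i,\operatorname{Im}Z_i)$. For $w\in[0,1]$ define the random unit vectors
$$\phi_i^w=\big(\sqrt{1-wr_i},\ \sqrt{wr_i}\,\psi_i\big)\in\mathbb R^3,\qquad \phi^w_{\le j}=\phi_1^w\otimes\cdots\otimes\phi_j^w,\qquad \phi^w_{\le0}=1 .$$
Our goal is to approximate the tensor $\mathbb E[Y\phi^1_{\le n}]$.

Let $\mathcal L$ be the real Hilbert space $L^2(P)$. For a bounded random vector $a$, define the operator $T_af=\mathbb E[fa]$ on $\mathcal L$. Then $T_aT_a^*=\mathbb E[aa^\top]$. Unmarked norms of operators and matrices are operator norms. If $b$ is a random unit vector with coordinates $b_l$, then $\|T_{a\otimes b}f\|^2=\sum_l\|T_a(fb_l)\|^2\le\|T_a\|^2\|f\|^2$. Thus
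$$\|T_{a\otimes b}\|\le\|T_a\|. \tag{1}$$

For $0<w\le h$, Lemma 1 supplies views at rates $p_i=wr_i$. From one view, form
$$\xi_i=\begin{cases}(1/\sqrt{1-p_i},\,0,\,0)&\text{if $i$ is hidden,}\\ (0,\ \psi_i/\sqrt{p_i})&\text{if $i$ is shown.}\end{cases}$$
Given the object, the $\xi_i$ are independent and have means $\phi_i^w$. Their second moment matrices are block diagonal, with blocks $1$ and $\psi_i\psi_i^\top$. Hence $\xi_{\le j}=\xi_1\otimes\cdots\otimes\xi_j$ satisfies
$$\mathbb E[\xi_{\le j}\mid Z,Y]=\phi^w_{\le j},\qquad \mathbb E[\xi_{\le j}\xi_{\le j}^\top\mid Z,Y]\preceq I. \tag{2}$$
The mean squared length of $\xi_{\le j}$ is $2^j$, but that of its projection on any fixed $d$-dimensional subspace is at most $d$. The following procedure finds a good subspace.

**SWP (Sweep)** Fix $0<w\le h$ and $0<\tau\le1$, and start with $Q_0=1$. For $j=1,\dots,n$:

1. Let $b=(Q_{j-1}\phi^w_{\le j-1})\otimes\phi^w_j$. Estimate $\mathbb E[bb^\top]$ to within $\tau$ by a symmetric matrix.
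2. Let the rows of $O_j$ be orthonormal eigenvectors spanning the eigenspaces of this estimate with eigenvalue above $2\tau$.
3. Put $Q_j=O_j(Q_{j-1}\otimes I_3)$.

Each $Q_j$ has orthonormal rows. We store only the matrices $O_j$, which suffice to apply $Q_j$ recursively to a tensor product of vectors.

**Lemma 2** *SWP can be run with $\mathrm{poly}(n,1/\tau,1/\delta)$ examples and time so that, with probability at least $1-\delta$, every $Q_j$ has at most $1/\tau$ rows and, for all $f\in\mathcal L$,*
$$\|\mathbb E[f\phi^w_{\le j}]\|^2\le\|\mathbb E[f\,Q_j\phi^w_{\le j}]\|^2+3j\tau\|f\|^2 .$$

*Proof.* Suppose $Q_{j-1}$ has at most $1/\tau$ rows. Two views give conditionally independent copies $\hat b,\hat b'$ of $(Q_{j-1}\otimes I_3)\xi_{\le j}$. By (2), $\hat b\hat b'^\top$ is unbiased for $\mathbb E[bb^\top]$ and has mean squared Frobenius norm at most $9/\tau^2$. A symmetrized average over $\lceil 9n/(\tau^4\delta)\rceil$ examples is therefore accurate except with probability $\delta/n$.

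When it is accurate, $\mathbb E[bb^\top]$ is at least $\tau$ on the retained subspace. Its trace is at most 1, so at most $1/\tau$ rows are retained. (We abort if there are more.) On the discarded subspace it is at most $3\tau$.

The residual $s_j=(I-Q_j^\top Q_j)\phi^w_{\le j}$ satisfies
$$s_j=s_{j-1}\otimes\phi_j^w+(Q_{j-1}\otimes I_3)^\top(I-O_j^\top O_j)\,b .$$
The first term lies in the kernel of $Q_{j-1}\otimes I_3$, and the second in its row space. These subspaces are orthogonal, so (1) gives $\|T_{s_j}\|^2\le\|T_{s_{j-1}}\|^2+3\tau$. Since $s_0=0$, we have $\|T_{s_j}\|^2\le3j\tau$. The claim follows from Pythagoras' theorem. ∎

To pass from $w\le h$ to $w=1$, we use a classical estimate.

**Lemma 3** *Let $F$ be a polynomial with $|F(w)|\le1$ on the complex disc $|w-1|\le1$. If $|F|\le\gamma\le1$ on $[0,h]$, then $|F(1)|\le\gamma^{h/\pi}$.*

*Proof.* Let $a=h/(2-h)$. The map $s=w/(2-w)$, followed by $\zeta=\sqrt{s^2-a^2}$, sends the open disc with $(0,h]$ removed conformally onto the right half-plane. The two sides of the slit become the boundary segment $[-\mathbf ia,\mathbf ia]$. The point $w=1$ becomes $\sqrt{1-a^2}$, where this segment subtends the angle $\theta=2\arcsin a\ge h$.

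The two-constants theorem [Ran95] states that an analytic function bounded by 1 on a half-plane, and by $\gamma$ on a boundary segment, is bounded by $\gamma^{\theta/\pi}$ at a point where the segment subtends the angle $\theta$. ∎

**Lemma 4** *Let $0<\eta<1$ and $\gamma=\eta^{19C}/5$. With $\mathrm{poly}(n,1/\gamma,1/\delta)$ examples and time we can construct, with probability at least $1-\delta$, a function $u$ of the object with values in $\mathbb R^D$, where $D=\mathrm{poly}(n/\gamma)$, such that:*

*(a) One view at rates $hr$ yields an efficiently computable $\hat u$ with $\mathbb E[\hat u\mid Z,Y]=u$ and $\mathbb E[\|\hat u\|^2\mid Z,Y]\le D$.*

*(b) If $\|f\|\le1$ and $\|\mathbb E[fu]\|^2\le3\gamma$, then $\|\mathbb E[f\phi^1_{\le j}]\|\le\eta$ for all $0\le j\le n$.*

*Proof.* Let $L=\lceil n/\gamma\rceil$. Run SWP with $\tau=\gamma/(3n)$ and failure probability $\delta/L$ at each $w\in\{h/L,2h/L,\dots,h\}$. Let $u$ concatenate the vectors $Q_j\phi^w_{\le j}$ from all the runs, for $0\le j\le n$. A view at rates $hr$ can be thinned to rates $wr$, so (a) follows from (2).

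For (b), let primes denote an independent copy of the labelled object. Put
$$t_i=r_i\big(1-\langle\psi_i,\psi_i'\rangle\big),\qquad F(w)=\mathbb E\Big[ff'\prod_{i\le j}(1-wt_i)\Big].$$
For $w\in[0,1]$ we have $F(w)=\|\mathbb E[f\phi^w_{\le j}]\|^2$. Since $r_i\le1/2$, each $t_i$ lies in $[0,1]$. Hence, whenever $|w-1|\le1$,
$$|1-wt_i|\le(1-t_i)+t_i|1-w|\le1 .$$
So $|F|\le(\mathbb E|f|)^2\le1$ on that disc. Likewise $|dF/dw|\le n$ on $[0,1]$.

Lemma 2 gives $F\le3\gamma+\gamma$ at each grid point. Every point of $[0,h]$ is within $\gamma/n$ of the grid, so $0\le F\le5\gamma$ on $[0,h]$. Lemma 3 now gives $F(1)\le(5\gamma)^{1/(3\pi C)}\le\eta^2$, because $19>6\pi$. ∎

*Proof of Theorem 1.* Take $\eta=\epsilon/(3(n+2))$ and obtain $u$ from Lemma 4. We allow failure probability $\delta/(n+4)$ for that construction and for each of the $n+3$ estimates below. Write $\phi=\phi^1$ and $T_j=T_{\phi_{\le j}}$.

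*An approximate projection.* Let $G=\mathbb E[uu^\top]$. Two views give an unbiased estimate of $G$ with mean squared Frobenius norm at most $D^2$. We can thus find a symmetric $\hat G$ within $\gamma$ of $G$. Set
$$H=\hat G+2\gamma I,\qquad v=H^{-1/2}u,\qquad W=T_v,\qquad R=W^*W .$$
Then $G+\gamma I\preceq H\preceq G+3\gamma I$. In particular $WW^*=H^{-1/2}GH^{-1/2}\preceq I$, so $0\preceq R\preceq I$. Therefore
$$T_u(I-R)^2T_u^*\preceq T_u(I-R)T_u^*=G-GH^{-1}G\preceq G-G(G+3\gamma I)^{-1}G\preceq3\gamma I .$$
Lemma 4(b) thus applies to $(I-R)f$ whenever $\|f\|\le1$. This gives
$$\|T_j(I-R)\|\le\eta\qquad(0\le j\le n). \tag{3}$$

*The matrix model.* Let $\Lambda_j:\mathcal L\to\mathcal L\otimes\mathbb R^3$ be the isometry $f\mapsto f\phi_j$, so that $T_j=(T_{j-1}\otimes I_3)\Lambda_j$. Define
$$A_0=T_0W^*=\mathbb E[v^\top],\qquad \Gamma_j=(W\otimes I_3)\Lambda_jW^*=\mathbb E[(v\otimes\phi_j)v^\top],\qquad c=WY=\mathbb E[Yv].$$
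Each has norm at most 1. Let $A_j=(A_{j-1}\otimes I_3)\Gamma_j$. Then $A_0W-T_0=-T_0(I-R)$, and
$$A_jW-T_j=\big((A_{j-1}W-T_{j-1})\otimes I_3\big)\Lambda_jR-T_j(I-R).$$
By (3) and induction, $\|A_jW-T_j\|\le(j+1)\eta$. Applying this to $Y$ gives
$$\|A_nc-\mathbb E[Y\phi_{\le n}]\|\le(n+1)\eta. \tag{4}$$

*Estimating the matrices.* One view gives a conditionally unbiased estimate $H^{-1/2}\hat u$ of $v$, with conditional mean squared norm at most $D/\gamma$. A view with pattern $S'$ also gives the conditionally unbiased estimate
$$\big(\sqrt{1-r_j},\ \mathbf 1[j\in S']\,\psi_j/(h\sqrt{r_j})\big)$$
of $\phi_j$, with conditional mean squared norm at most $1+3C$. Three views therefore give an unbiased estimate of $\Gamma_j$ with mean squared Frobenius norm at most $(1+3C)(D/\gamma)^2$.

Estimate each of $A_0,\Gamma_1,\dots,\Gamma_n,c$ to within $\eta$. Substituting the estimates changes $A_nc$ by at most $(1+\eta)^{n+2}-1\le2(n+2)\eta$. By (4), the resulting tensor is within $\epsilon$ of $\mathbb E[Y\phi_{\le n}]$.

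*Reading off the moments.* A fixed unitary map of $\mathbb C^3$ sends $\phi_i$ to $(\sqrt{1-r_i},\sqrt{r_i/2}\,Z_i,\sqrt{r_i/2}\,\bar Z_i)$. Apply it to every factor, and index the three coordinates by $0,1,-1$. Entry $k$ of the true tensor becomes $\sqrt{\Pr[K=k]}\,M(k)$.

Let $\hat M(k)$ be entry $k$ of the transformed estimate, divided by $\sqrt{\Pr[K=k]}$. This entry is a product of a row vector, $n$ matrices of size $D\times D$, and a column vector, so it is efficiently computable. The quantity $\mathbb E_K|\hat M(K)-M(K)|^2$ is the squared distance between the two tensors, and so is at most $\epsilon^2$. Since $1/\gamma=(n/\epsilon)^{O(C)}$, the resource bound follows. ∎

#### 4.1.2 Estimating Pattern Means

Theorem 1 does not directly give pattern means. It requires symmetric exponents, which make the numbers $t_i$ real, and it requires rates at most $1/2$. A pattern need have neither property. The *difference of two independent patterns* always has both. We can therefore learn how strongly two patterns are related, and use this relation to carry evidence from one to the other.

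**Theorem 2** *Under $\beta_I$, given a product feature $g$, we can find with probability at least $1-\delta$ a function $\hat m$ with*
$$\mathbb E_S|\hat m(S)-m_g(S)|^2\le\epsilon^2,$$
*using $\mathrm{poly}(n,1/\epsilon,1/\delta)$ examples and time. The polynomial does not depend on $P$, $g$ or the rates.*

*Proof.* *Reduction to modulus one.* Every point of the unit disc is the midpoint of two points of the unit circle. So write $g_i=(g_i^++g_i^-)/2$ with $|g_i^\pm|=1$. Attach fresh uniform signs $\sigma_1,\dots,\sigma_n$ to each example, and put
$$Z_i=\frac{g_i^{\sigma_i}(X_i)}{g_i^{\sigma_i}(*)},\qquad \tilde Y=Y\prod_i g_i^{\sigma_i}(*),\qquad \chi_S=\prod_{i\in S}Z_i .$$
The learner knows $\tilde Y$, and knows $Z_i$ whenever $i$ is observed. Averaging over the signs gives $m_g(S)=\mathbb E[\tilde Y\chi_S]$.

*A kernel between patterns.* Let $\rho(S,S')=\mathbb E[\chi_S\bar\chi_{S'}]$. This is the moment of $Z$ with constant label 1 and exponent $\mathbf 1_S-\mathbf 1_{S'}$. For independent patterns $S,S'$, that exponent has the law of $K$ in Theorem 1, with
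$$r_i=2q_i(1-q_i)\le\min\{1/2,\,2q_i\}.$$
Put $N=\lceil(14/(\epsilon^2\delta))^2\rceil$. Theorem 1 with $C=2$ gives, except with probability $\delta/2$, a function $\hat\rho$ with $\mathbb E_{S,S'}|\hat\rho-\rho|\le1/N$. Fix such a $\hat\rho$.

*Regression across patterns.* We use a kernel form of the Widrow–Hoff rule (cf. [CLW96]). Draw $N$ fresh examples with patterns $S_t$. Let $o_t$ be the value of $\tilde Y\chi_{S_t}$ on example $t$, so that $|o_t|\le1$ and $\mathbb E[o_t\mid S_t]=m_g(S_t)$. Write $[z]$ for the point of the unit disc nearest to $z$, and let $\lambda=N^{-1/2}$. Define
$$\hat m_t(S)=\lambda\sum_{s<t}e_s\,\hat\rho(S,S_s),\qquad e_t=o_t-[\hat m_t(S_t)],\qquad \hat m=\frac1N\sum_{t=1}^N[\hat m_t].$$

For the analysis, let $f_t=\lambda\sum_{s<t}e_s\bar\chi_{S_s}$, regarded as an element of the complex $L^2$ space of $(Z,\tilde Y)$. Let
$$m_t(S)=\mathbb E_Z[f_t\chi_S]=\lambda\sum_{s<t}e_s\,\rho(S,S_s).$$
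Since $|e_s|\le2$, averaging over the examples gives
$$\mathbb E|\hat m_t(S_t)-m_t(S_t)|\le2\lambda. \tag{5}$$
Expanding a square gives
$$\|\tilde Y-f_{t+1}\|^2\le\|\tilde Y-f_t\|^2-2\lambda\operatorname{Re}\big(\bar e_t\,(m_g(S_t)-m_t(S_t))\big)+4\lambda^2 .$$

Given $S_t$ and the earlier examples, $e_t$ has mean $\Delta_t=m_g(S_t)-[\hat m_t(S_t)]$, and $|\Delta_t|\le2$. Because $m_g(S_t)$ lies in the disc, the nearest-point property implies
$$\operatorname{Re}\big(\bar\Delta_t\,(m_g(S_t)-\hat m_t(S_t))\big)\ge|\Delta_t|^2 .$$
Taking expectations and using (5), we obtain
$$\mathbb E\|\tilde Y-f_{t+1}\|^2\le\mathbb E\|\tilde Y-f_t\|^2-2\lambda\,\mathbb E|\Delta_t|^2+12\lambda^2 .$$
Sum over $t$, using $f_1=0$ and $\|\tilde Y\|\le1$. This gives
$$\frac1N\sum_t\mathbb E|\Delta_t|^2\le\frac1{2\lambda N}+6\lambda\le\frac7{\sqrt N}\le\frac{\epsilon^2\delta}2 .$$
Each $S_t$ is independent of $\hat m_t$. By convexity, the same bound therefore holds for the expected value of $\mathbb E_S|\hat m(S)-m_g(S)|^2$. Markov's inequality completes the proof. ∎

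#### 4.1.3 Scaling Up

We can now fit a model to a test pattern when it arrives, without any training data for that pattern.

**PRR (Patternwise ridge regression)** Draw $g_1,\dots,g_d$ from $\nu$, and put $\Phi=d^{-1/2}(\operatorname{Re}g_l,\operatorname{Im}g_l)_{l\le d}$. Use Theorem 2 to learn, as functions of $S$, the entries of
$$\Sigma_S=\mathbb E[\Phi(X^S)\Phi(X^S)^\top],\qquad \mu_S=\mathbb E[Y\Phi(X^S)].$$
Given a description $x^S$, evaluate these estimates at $S$. Project $\hat\Sigma_S$ onto the positive semidefinite cone and $\hat\mu_S$ onto the unit ball. Predict
$$\hat f(x^S)=\Phi(x^S)^\top(\hat\Sigma_S+\lambda I)^{-1}\hat\mu_S .$$

**Theorem 3** *Under $\beta_I$, for every samplable distribution $\nu$ on product features, PRR patternwise-learns $\mathcal F(\nu,B)$ using $\mathrm{poly}(n,B,1/\epsilon,1/\delta)$ incomplete examples and time. The polynomial does not depend on $P$, $\nu$ or the rates.*

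*Proof.* Take $\lambda=\epsilon\delta/(16B^2)$ and $d=\lceil(48B/(\epsilon\delta))^2\rceil$. Define
$$J_S(a)=L_S(a^\top\Phi)+\lambda\|a\|^2=\mathbb EY^2-2a^\top\mu_S+a^\top(\Sigma_S+\lambda I)a .$$

*Approximation.* For each $S$, choose $f_S\in\mathcal F(\nu,B)$ within $\epsilon/4$ of the optimal loss, and let $\alpha_S$ be its coefficient function. Since $0\in\mathcal F(\nu,B)$, we may assume $L_S(f_S)\le1$.

The function $\operatorname{Re}\frac1d\sum_l\alpha_S(g_l)g_l$ equals $a_S^\top\Phi$ for a vector $a_S$ with $\|a_S\|^2=\frac1d\sum_l|\alpha_S(g_l)|^2$. Let $\Delta_S$ be its $L^2(P)$ distance from $f_S$ on pattern $S$. Over the draw of the features, $\mathbb E\|a_S\|^2\le B^2$ and $\mathbb E\Delta_S^2\le B^2/d$. The triangle inequality gives
$$J_S(a_S)\le L_S(f_S)+\big(2\Delta_S+\Delta_S^2+\lambda\|a_S\|^2\big).$$
The bracketed term is nonnegative and has mean at most $3B/\sqrt d+\lambda B^2\le\epsilon\delta/8$. Apply Markov's inequality to its average over $S$. With probability at least $1-\delta/2$,
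$$\mathbb E_S\min_aJ_S(a)\le\mathbb E_S\inf_{f\in\mathcal F(\nu,B)}L_S(f)+\epsilon/2. \tag{6}$$

*Estimation.* Consider the pattern means of $g_l$ with label $Y$, and of $g_lg_{l'}$ and $g_l\bar g_{l'}$ with label 1. Each entry of $\mu_S$ and $\Sigma_S$ is a linear combination of their real and imaginary parts, with absolute coefficients summing to at most 1.

Learn these $O(d^2)$ functions by Theorem 2, each to accuracy $\epsilon\lambda^2/(48d)$, with total failure probability $\delta/2$. The projections in PRR cannot increase the errors. Hence $e_S=\|\hat\Sigma_S-\Sigma_S\|_F+\|\hat\mu_S-\mu_S\|$ satisfies $\mathbb E_Se_S\le\epsilon\lambda^2/12$.

Both $J_S$ and its estimated version are minimized in the ball $\|a\|\le1/\lambda$. On this ball they differ by at most $3e_S/\lambda^2$. Therefore
$$L_S(\hat f)\le\min_aJ_S(a)+6e_S/\lambda^2 .$$
Average over $S$ and apply (6). ∎

Let $f^\star(x^S)=\mathbb E[Y\mid X^S=x^S]$. For classification, $\operatorname{sign}f^\star$ is the optimal default concept.

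**Corollary 1** *Let $Y\in\{\pm1\}$, and let $A=\mathbb E_S\inf_{f\in\mathcal F(\nu,B)}\mathbb E\,(f(X^S)-f^\star(X^S))^2$. With probability at least $1-\delta$, the accuracy of $\operatorname{sign}\hat f$ is within $\sqrt{A+\epsilon}$ of the best accuracy of any default concept.*

*Proof.* Subtracting $\mathbb E_SL_S(f^\star)$ from the guarantee of Theorem 3 gives $\mathbb E(\hat f-f^\star)^2\le A+\epsilon$. The loss of accuracy is $\mathbb E\big[|f^\star|\,\mathbf 1[\operatorname{sign}\hat f\ne\operatorname{sign}f^\star]\big]$, which is at most $\mathbb E|\hat f-f^\star|$. ∎

#### 4.1.4 Learning without Bias

Now let attributes and labels take values in $\{\pm1\}$. Given complete examples, the maximum likelihood strategy MLC predicts the majority label among the objects that match the test description. We break its ties with a fair coin. In the spirit of the optimality theorem for MLC [SG94, Theorem 2], we compare against all learners that never favor the wrong answer.

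**Definition 3 (Impartiality)** *A learner is impartial if, for every $P$ and every description whose two classes have different probabilities, it predicts the less probable class with probability at most $1/2$.*

MLC is impartial, since it takes a majority vote of independent labels drawn from the correct conditional distribution. The next result also allows test objects to be more fully observed than training objects.

**Theorem 4** *Let test examples be independently blocked at known rates $q_i'\le Cq_i$, where $C\ge1$. For each $m\ge1$ there is a randomized learner that uses $(nm/\epsilon)^{O(C)}$ incomplete examples and time and has the following property. On every $P$, its expected accuracy is at least that of every impartial learner given $m$ complete examples, minus $\epsilon$.*

*Proof.* For a description $z$ with pattern $S$, put $b(z)=\mathbb E\big[Y\mathbf 1[X^S=z]\big]$. Draw $K$ by setting $K_i=0$ outside $S$, and choosing $K_i=0,1,-1$ independently with probabilities $\frac12,\frac14,\frac14$ on $S$. Write $z^K=\prod_{i\in S}z_i^{K_i}$. Expanding $\mathbf 1[X^S=z]=\prod_{i\in S}(1+z_iX_i)/2$ gives
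$$b(z)=\mathbb E_K[z^KM(K)],$$
where $M$ is the moment function for $Z=X$. For a random test pattern, $K$ has the law in Theorem 1 with $r_i=q_i'/2$.

Let $t=\epsilon/(6m)$, and learn $\hat M$ to accuracy $t\epsilon/6$ with failure probability $\epsilon/3$. On input $z$, let $\hat b$ be the average of $\operatorname{Re}(z^K\hat M(K))$ over $\lceil(6/(t\epsilon))^2\rceil$ draws of $K$. Predict $\operatorname{sign}\hat b$ if $|\hat b|\ge t$, and toss a fair coin otherwise.

When $\hat M$ is accurate, $\mathbb E|\hat b-b(z)|\le t\epsilon/3$ on a random test description. Thus $|\hat b-b(z)|<t$ except with total probability $2\epsilon/3$. Whenever this inequality holds, either our prediction is optimal, or we toss a coin and $|b(z)|<2t$.

It remains to bound the accuracy of an impartial learner when $|b(z)|<2t$. If $b(z)=0$, its accuracy on $z$ is $1/2$. Otherwise suppose, by symmetry, that $b(z)>0$. Among the objects matching $z$, move probability mass $b(z)$ from label $+1$ to label $-1$. The class $+1$ is now the less probable one, so the learner predicts it with probability at most $1/2$.

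This modification changes the law of $m$ examples by at most $2mt$ in total variation. Under $P$, the learner therefore predicts $+1$ with probability at most $1/2+\epsilon/3$, and its accuracy on $z$ is at most $1/2+\epsilon/3$. Adding the errors proves the theorem. ∎

When training and test rates agree, $C=1$ and the exponent is an absolute constant. For complete test objects and a common training rate $q$, the exponent is $O(1/q)$, the same order as in lossy population recovery.

### 4.2 Learning under Correlated Blocking

One might expect the preceding results to need only that blocking is unrelated to the data. We show otherwise, using the hardness of sparse noisy parity (cf. [Fei02, Ale03]).

Let $s\in\{\pm1\}^v$ be a uniformly random secret. A *noisy $d$-parity* is a pair $(A,s_Ae)$, where $A$ is a uniformly random $d$-subset of $[v]$, $s_A=\prod_{i\in A}s_i$, and $e$ is an independent sign equal to $-1$ with probability $1/10$.

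**Assumption (Sparse noisy parity)** *For every constant $a$ there is an odd $d\ge3$ such that no algorithm running in time $O(v^a)$, with access to independent noisy $d$-parities, predicts $s_A$ on a fresh random $A$ with probability at least $3/4$.*

**Theorem 5** *Under this assumption, no polynomial-time learner achieves the guarantee of Theorem 3 for all correlated blocking processes. This holds even for a single product feature, with $B=1$ and $\epsilon=\delta=1/10$.*

*Proof.* Use one attribute for each ordered pair of distinct $i,j\in[v]$. Draw independent uniform signs $Y,R_1,\dots,R_v$ and a noise sign $e$, and set
$$X_{ij}=R_iR_j\,s_i\,Ye .$$
Let $S$ be the edge set of a uniformly random directed $d$-cycle, and let $A$ be its vertex set. Let $g$ be the product of the observed values.

Since $d$ is odd, $g(X^S)=s_AYe$. Given $S$, $Y$ and $e$, the observed values are uniform among the sign vectors with this product. We can therefore turn a noisy parity $(A,s_Ae)$ into a correctly distributed example: choose a random cycle on $A$, a uniform $Y$, and uniform values with the required product.

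The description depends on $(Y,e)$ only through $Ye$, which is independent of $e$. Thus $f^\star=0.8\,s_Ag$, which lies in the comparison class on every pattern. A successful learner therefore achieves $\mathbb E(\hat f-0.8\,s_Ag)^2\le0.1$. It follows that $g\cdot\operatorname{sign}\hat f=s_A$ except with probability $0.1/0.64$.

For a fresh $A$, an unlabelled test description consists of uniform signs on a random cycle through $A$, so we can generate one without knowing $s$. We then predict $s_A$ with probability at least $0.9(1-0.1/0.64)>3/4$. Since $n<v^2$, the running time is $O(v^a)$ for a constant $a$ independent of $d$. This contradicts the assumption. ∎

## 5 Conclusions

Several questions remain. The polynomials above have large degree, mainly because of the continuation step, and a practical algorithm will need a sharper one. Theorem 3 concerns squared error, and controls classification error through Corollary 1. We do not know whether the same guarantee is attainable for the hinge or logistic loss. It would also be useful to know which blocking processes, between independent and arbitrarily correlated, admit efficient learning. Finally, our results do not settle whether maximum likelihood from incomplete examples is itself optimal.

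**Contributions:** We showed that independent blocking lets a learner transfer evidence among exponentially many patterns in polynomial time, with no assumption on the domain distribution or the blocking rates. This gives an efficient learner that competes with a separate kernel predictor for each pattern. It also gives one that matches every impartial learner trained on complete data, on every Boolean domain distribution. Under the sparse noisy parity assumption, the first guarantee does not extend to all blocking processes that are independent of the data.

[^1]: Unknown rates can be replaced by add-one estimates from $N_0$ extra patterns. The expected Kullback–Leibler divergence between the true and estimated pattern laws is at most $n/N_0$. For polynomially large $N_0$, the remaining patterns are therefore jointly as close as required, in total variation, to patterns drawn at the estimated rates.
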